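# Short Proofs on Easily Learnable Subclasses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Menzel and Stephan asked when an infinite learnable class of recursive functions must contain an infinite subclass that is easier to learn. Their main theorem on mind change bounds says that, for a recursive ordinal $\alpha\ge 2$, passing to an infinite subclass always allows a bound below $\alpha$ if and only if $\alpha$ is not a power of $\omega$. We give a simpler proof, covering both exact learning in a fixed notation and learning in arbitrary notations. One choice of a minimal string replaces the hierarchy theorem and the union theorem on which the original proof rests. We also give short proofs of their results on classes without infinite confidently learnable subclasses and on classes without sublearners.

## 1 Introduction

In the model of Gold [3], a learner reads the values of a recursive function one after another and has to settle on a program for it. Freivalds and Smith [2] measured the difficulty of this task by an ordinal which the learner must lower at each mind change. Jain, Menzel and Stephan [5] investigated whether the difficulty can always be reduced by keeping only an infinite part of the class. They showed that the exceptions among the bounds $\alpha\ge2$ are precisely the powers of $\omega$ [5, Theorem 4.7]. In particular, an infinite learnable class need not have an infinite finitely learnable subclass. Their characterization is Theorem 3.4 below.

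The proof in [5], the only earlier one known to us, uses two results going back to [2]. One is a lower bound for the class of non-increasing ordinal-valued functions, obtained by an adversary construction [5, Proposition 4.5]. The other merges finitely many learners into one nonrecursive learner and bounds its mind changes [5, Proposition 4.6]. Neither is needed here. We add up the counters of the given learners and minimize this sum over the strings whose last value exceeds it. The minimizing string has infinitely many continuations on which no counter moves again, and each learner identifies at most one of them (Proposition 3.2). For the other direction, we split the given class into two classes that both have a smaller bound.

We keep from [2,5] the non-increasing functions and the natural sum. From [5] we also keep the plan of choosing, with the halting problem as oracle, a $k$-th function that defeats the first $k$ learners, and the idea of comparing the counter with a threshold. The minimizing string is akin to the locking sequences of Blum and Blum [1].

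Theorem 3.5 treats confident learning. The proof in [5] quotes the existence of a 1-generic set below the halting problem. We use the underlying finite extension method of Kleene and Post [6] directly, which also shortens the verification. Section 4 derives the corresponding theorems on sublearners, using the additional functions proposed in [5]. The separate results of [5] on well-behaved learners are not considered.

## 2 Preliminaries

**Notation 2.1.** Strings are finite sequences over $\mathbb N$, the empty one is $\lambda$, and $\subseteq$ is the prefix relation. We write $f[n]$ for the first $n$ values of $f$ and $\sigma a^\infty$ for the function continuing $\sigma$ with the constant $a$. Fix an acceptable numbering $\varphi$ and let $K$ be the halting problem. We use two textbook facts [7]. By Post's Theorem, every $\Sigma^0_2$ set is recursively enumerable (r.e.) relative to $K$. By the Limit Lemma, every $K$-recursive set $A$ is the pointwise limit of uniformly recursive sets $A_0,A_1,\ldots$

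**Definition 2.2 (Learning)** [3,8]. A *learner* is a total recursive map $M$ from strings to $\mathbb N\cup\{?\}$. Its numerical outputs are its *hypotheses*. It *Ex-identifies* $f$ if there is an $e$ with $\varphi_e=f$ and $M(f[n])=e$ for almost all $n$. It identifies a class if it identifies all members, and does so *exactly* if it Ex-identifies no other function. It is *confident* if its outputs are eventually constant on every total function.

**Remark 2.3 (Ordinals).** The natural sum $\oplus$ adds the coefficients of Cantor normal forms, and $\ominus$ subtracts them when no negative coefficient results. Thus $\oplus$ is strictly increasing in each argument, and the ordinals below $\omega^\gamma$ are closed under it [4].

A *notation* is an r.e. well-ordering of $\mathbb N$. Being total, such an ordering is recursive. When the notation is clear, we identify numbers with the ordinals they denote.

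**Definition 2.4 (Mind Change Bounds)** [2,5]. A *$\beta$-counter* is a total recursive map ord from strings into a notation containing $\beta$, such that $\mathrm{ord}(\tau)\le\mathrm{ord}(\sigma)\le\beta$ whenever $\sigma\subseteq\tau$. A learner $M$ with a $\beta$-counter *$\mathrm{Ex}_\beta$-identifies* $f$ if it Ex-identifies $f$ and

$$\mathrm{ord}(\tau)<\mathrm{ord}(\sigma)\quad\text{whenever }\sigma\subset\tau\subset f\text{ and }M(\sigma),M(\tau)\text{ are distinct hypotheses.}\tag{$*$}$$

The criterion $\mathrm{Ex}_0$ is called *finite learning*.

As in [5], statements about an ordinal $\alpha$ come in two settings. In the *fixed setting*, all counters use one given notation, which contains $\alpha$ and in which $\oplus$ is recursive and $\ominus$ is partial recursive. In the *free setting*, each counter may use its own notation.

## 3 Learning Infinite Subclasses

For the next definition and two propositions, let $\alpha=\omega^\gamma$ with $\gamma\ge1$ and take a notation containing $\alpha$. Let $DEC$ be the class of non-increasing functions with values below $\alpha$. Each of them is eventually constant. Listing their shortest descriptions $\sigma a^\infty$ gives an effective enumeration $d_0,d_1,\ldots$ of $DEC$ without repetitions.

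It is convenient to record a learner by the set of its guesses.

**Definition 3.1.** A *table* $T$ is a set of entries $(\sigma,e,\delta)$, each consisting of a string, a hypothesis and an ordinal, together with a bound $\beta<\alpha$ such that always $\delta\le\beta$. An entry *applies* to the strings and functions extending its $\sigma$. Let $L(T)$ be the class of those $f$ such that some entry applies to $f$ and, among the entries applying to $f$, all those with the least ordinal satisfy $\varphi_e=f$.

A learner $M$ with a $\beta$-counter, $\beta<\alpha$, has the table
$$T=\{(\sigma,M(\sigma),\mathrm{ord}(\sigma)):M(\sigma)\ne\,?\}.$$
If $M$ $\mathrm{Ex}_\beta$-identifies $f$, then $f\in L(T)$, since by $(*)$ every wrong hypothesis is followed by one with a smaller ordinal.

**Proposition 3.2.** *For any tables $T_0,\ldots,T_k$, infinitely many functions in $DEC$ are nowhere $0$ and lie outside $L(T_0)\cup\ldots\cup L(T_k)$.*

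**Proof.** Let $\beta_i$ be the bound of $T_i$. Let $c_i(\sigma)$ be the least ordinal in an entry of $T_i$ applying to $\sigma$, or $\beta_i+1$ if no entry applies. Put
$$c(\sigma)=1\oplus c_0(\sigma)\oplus\ldots\oplus c_k(\sigma).$$
These quantities do not increase when $\sigma$ is extended, and $0<c(\sigma)<\alpha$.

Call a nonempty prefix $\sigma$ of a function in $DEC$ *good* if its last value exceeds $c(\sigma)$. The string with the single value $c(\lambda)+1$ is good. Choose a good $\sigma$ for which $b=c(\sigma)$ is least, and let $a>b$ be its last value. The functions
$$h_n=\sigma a^n b^\infty\qquad(n\in\mathbb N)$$
are distinct, belong to $DEC$ and are nowhere $0$.

If $\sigma\subseteq\tau\subset h_n$, then $c(\tau)=b$. Indeed, the last value of $\tau$ is at least $b$, so $c(\tau)<b$ would make $\tau$ good and contradict the choice of $\sigma$. As $\oplus$ is strictly increasing, every $c_i$ is constant along $h_n$ from $\sigma$ on.

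Hence, if $h_n\in L(T_i)$, then $T_i$ has entries applying to $\sigma$, and each of these with the least ordinal carries a program for $h_n$. These entries do not depend on $n$. So each $L(T_i)$ contains at most one $h_n$. ∎

**Proposition 3.3.** *If $A$ is $K$-recursive, then $\{d_n:n\in A\}$ is exactly $\mathrm{Ex}_\alpha$-identifiable. In particular, this holds for $DEC$.*

**Proof.** On a nonempty prefix $\sigma$ of a function in $DEC$, with last value $a$, compute the $n$ with $d_n=\sigma a^\infty$. Output a canonical index of $d_n$ if $n\in A_{|\sigma|}$. In all other cases output ?. The counter is the minimum of $\alpha$ and the values seen so far.

The number $n$ changes only when the last value drops, so $(*)$ holds. On $d_n$, the output is eventually the index of $d_n$ if $n\in A$, and eventually ? otherwise. On functions outside $DEC$ it is eventually ?. ∎

**Theorem 3.4** [5, Theorem 4.7]. *Let $\alpha\ge2$ be a recursive ordinal and work in the fixed setting. If $\alpha$ is a power of $\omega$*

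**Then** *some infinite exactly $\mathrm{Ex}_\alpha$-identifiable class has no infinite subclass that is $\mathrm{Ex}_\beta$-identifiable, exactly or not, for any $\beta<\alpha$;*

**Else** *for some $\beta<\alpha$, each infinite exactly $\mathrm{Ex}_\alpha$-identifiable class contains an infinite exactly $\mathrm{Ex}_\beta$-identifiable class.*

*With exactness omitted, both statements also hold in the free setting.*

**Proof. Then-Case.** Let $T_0,T_1,\ldots$ be a list of tables that includes those of the countably many learners with a $\beta$-counter, $\beta<\alpha$. By Proposition 3.2, choose $n_0<n_1<\ldots$ such that
$$d_{n_k}\text{ is nowhere }0\quad\text{and}\quad d_{n_k}\notin L(T_0)\cup\ldots\cup L(T_k).\tag{1}$$
The class $S_\alpha=\{d_{n_0},d_{n_1},\ldots\}$ is infinite and meets each $L(T_i)$ in a finite set. So it has no infinite $\mathrm{Ex}_\beta$-identifiable subclass with $\beta<\alpha$. It is $\mathrm{Ex}_\alpha$-identifiable because $DEC$ is. This settles the free setting.

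In the fixed setting we make the same choices with the oracle $K$. Take the $T_i$ uniformly r.e., by pairing each r.e. set of entries with each $\beta<\alpha$ and discarding the entries whose ordinal exceeds $\beta$. Now $d_n\in L(T_i)$ holds iff some entry of $T_i$ applies to $d_n$ and

> for every entry $(\sigma,e,\delta)\in T_i$ applying to $d_n$ and every $x$, either $\varphi_e(x)\!\downarrow\,=d_n(x)$, or some entry of $T_i$ with an ordinal below $\delta$ applies to $d_n$.

This is a $\Pi^0_2$ condition. So (1) is $\Sigma^0_2$, and a search with oracle $K$ finds $n_0<n_1<\ldots$ in turn. Being enumerated in increasing order, $\{n_0,n_1,\ldots\}$ is $K$-recursive. Proposition 3.3 gives an exact $\mathrm{Ex}_\alpha$-learner for $S_\alpha$.

**Else-Case.** Let $\rho<\alpha$ be the leading power of $\omega$ in the normal form of $\alpha$. For $\rho\le\delta\le\alpha$, the ordinal $\delta\ominus\rho$ arises by lowering the leading coefficient of $\delta$ by one. It is strictly increasing in $\delta$, and
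$$\beta=\max\{\rho,\ \alpha\ominus\rho\}<\alpha .$$
Let $M$ with counter ord $\mathrm{Ex}_\alpha$-identify an infinite class $S$. Let $S^-$ consist of the members on which ord eventually falls below $\rho$, and let $S^+=S\setminus S^-$. Define two learners with $\beta$-counters:

- $M^-$ copies $M$ where $\mathrm{ord}<\rho$ and outputs ? elsewhere. Its counter is $\mathrm{ord}^-=\min\{\mathrm{ord},\rho\}$.
- $M^+$ copies $M$ where $\mathrm{ord}\ge\rho$ and outputs ? elsewhere. Its counter is $\mathrm{ord}^+=\max\{\mathrm{ord},\rho\}\ominus\rho$.

Both inherit $(*)$ on $S$. On any function, one of them eventually copies $M$ and the other eventually outputs only ?. So they $\mathrm{Ex}_\beta$-identify $S^-$ and $S^+$ respectively, and are exact if $M$ is. One of these two classes is infinite.

In the free setting $\ominus$ need not be computable, so $\mathrm{ord}^+$ gets its own notation: the part of the old ordering from $\rho$ upwards, followed by a copy of the whole old ordering. Since $\rho+(\delta\ominus\rho)=\delta$, the old name of $\delta$ denotes $\delta\ominus\rho$ in the first part, and $\mathrm{ord}^+$ is recursive. ∎

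The next result concerns confident learners. A class is *uniformly recursive* if it has the form $\{f_0,f_1,\ldots\}$ with $(s,x)\mapsto f_s(x)$ recursive.

**Theorem 3.5** [5, Theorem 4.2]. *There is an infinite uniformly recursive class $F$ of which each confident learner identifies only finitely many members.*

**Proof.** Let $M_0,M_1,\ldots$ effectively list all partial recursive maps from strings to $\mathbb N\cup\{?\}$, each infinitely often. Put $\sigma_0=\lambda$. Given $\sigma_e$, search by dovetailing for a binary string $\tau\supset\sigma_e$ with $M_e(\tau)\!\downarrow\,\ne M_e(\sigma_e)\!\downarrow$. Let $\sigma_{e+1}$ be the string found, or $\sigma_e$ if there is none.

Let $\tau_s$ be the result of the first $s$ rounds of this process when each search is given up after $s$ steps. The map $s\mapsto\tau_s$ is recursive. By induction on $e$, the first $e$ rounds have their true outcomes for all large $s$. Hence

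(I) for each $e$, almost all $\tau_s$ extend $\sigma_e$.

Let $F=\{\tau_s0^s1^\infty:s\in\mathbb N\}$. This class is infinite, as its members have finite but unbounded numbers of zeros.

Suppose that $M$ identifies infinitely many members of $F$. By (I) it identifies two members extending $\sigma_e$, so it is not constant on the binary extensions of $\sigma_e$. Therefore

(II) $M(\sigma_{e+1})\ne M(\sigma_e)$ for each of the infinitely many $e$ with $M_e=M$.

So $G=\bigcup_e\sigma_e$ is a total function on which $M$ diverges, and $M$ is not confident. ∎

## 4 Consequences for Sublearners

An *$\mathrm{Ex}_\beta$-sublearner* for $S$ is a learner with a $\beta$-counter that Ex-identifies $S$ and $\mathrm{Ex}_\beta$-identifies infinitely many of its members. Both negative results below rest on an observation from [5]: a violation of $(*)$ is visible on a finite prefix, so it passes to every function with that prefix.

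**Theorem 4.1** [5, Theorem 5.1]. *Some exactly Ex-identifiable class $S$ contains an infinite exactly $\mathrm{Ex}_0$-identifiable class, yet has no $\mathrm{Ex}_\beta$-sublearner for any $\beta$.*

**Proof.** Continue with the objects from the proof of Theorem 3.5. Put $g_s=\tau_s(s+2)^\infty$ and $S=F\cup\{g_0,g_1,\ldots\}$. This class is uniformly recursive, so learning by enumeration identifies it exactly: on $\sigma$, conjecture the first of the first $|\sigma|$ listed functions that extends $\sigma$, and output ? if there is none. An exact finite learner for the $g_s$ waits for the first value of the form $s+2$ and then conjectures $g_s$.

Let $M$ Ex-identify $S$ and have any counter. Apply (II) to the learner that outputs the most recent hypothesis of $M$, and ? before the first one. It follows that $M$ changes its hypothesis infinitely often on $G$. The counter drops only finitely often, so $(*)$ is violated within some $\sigma_e$. By (I), almost all members of $S$ extend $\sigma_e$. ∎

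**Theorem 4.2** [5, Theorem 5.4]. *Let $\alpha\ge2$ be a recursive ordinal and work in the fixed setting. If $\alpha$ is a power of $\omega$*

**Then** *some exactly $\mathrm{Ex}_\alpha$-identifiable class contains an infinite $\mathrm{Ex}_0$-identifiable class, yet has no $\mathrm{Ex}_\beta$-sublearner for any $\beta<\alpha$;*

**Else** *for some $\beta<\alpha$, each infinite exactly $\mathrm{Ex}_\alpha$-identifiable class has an $\mathrm{Ex}_\beta$-sublearner that Ex-identifies it exactly.*

*With exactness omitted, both statements also hold in the free setting.*

**Proof. Then-Case.** Take $T_i$ and $f_k=d_{n_k}$ from the proof of Theorem 3.4. A *clash* of $T_i$ on a string or function is a pair of applicable entries with equal ordinals and distinct hypotheses. Choose $m_0<m_1<\ldots$ such that each of $T_0,\ldots,T_k$ that has a clash on $f_k$ already has one on $f_k[m_k]$. Put
$$g_k=f_k[m_k]0^\infty,\qquad R_\alpha=\{f_k,g_k:k\in\mathbb N\}\subseteq DEC.$$
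The first $0$ of $g_k$ is at $m_k$. So the $g_k$ are distinct, and they can be finitely learned by waiting for that $0$.

In the fixed setting, the existence of a clash is an r.e. question, so $m_k$ can be computed with $K$. If $d_n=g_k$, then $k$ is at most the position of the first $0$ of $d_n$. Thus $\{n:d_n\in R_\alpha\}$ is $K$-recursive and Proposition 3.3 applies. In the free setting, use the learner for $DEC$.

Suppose that a learner with a $\beta$-counter, $\beta<\alpha$, Ex-identifies $R_\alpha$, and let $T_i$ be its table. For $k\ge i$ we have $f_k\notin L(T_i)$, so $(*)$ fails on $f_k$. Counters never increase, so $T_i$ has a clash on $f_k$ and hence on $g_k$. Thus $(*)$ fails on almost all members of $R_\alpha$.

**Else-Case.** Take $\rho,\beta,M,S^+$ and $\mathrm{ord}^\pm$ from the proof of Theorem 3.4. If $S^+$ is infinite, then $M$ with the counter $\mathrm{ord}^+$ is the required sublearner.

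Otherwise fix an index for each of the finitely many members of $S^+$ and, as in [5], modify $M$ on the strings with $\mathrm{ord}\ge\rho$. On such a string, output the index of the member of $S^+$ extending it if there is exactly one, and output ? otherwise. No mind change occurs while $\mathrm{ord}\ge\rho$, so the new learner with the counter $\mathrm{ord}^-$ $\mathrm{Ex}_\beta$-identifies all of $S$. Any function it identifies is in $S^+$ or is identified by $M$, so exactness is preserved. ∎
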